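# Sharp Limits of Dual Ascent in Chance-constrained Linear Quadratic Gaussian Games with Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Salizzoni, Gürsoy and Kamgarpour reduce a chance-constrained linear quadratic Gaussian game to one with affine constraints on the expected state. They state that dual ascent converges to a feedback generalized Nash equilibrium for every step size below $1/L$, where $L$ is the Lipschitz constant of the constraint values in the multiplier. We determine how far this holds when the constraints are feasible and the agents have identical input matrices and cost weights. Over such games with $N\ge2$ agents, the critical step size is exactly $2\sqrt{2N-1}/(NL)$. Over those with horizon $T\ge2$, it is exactly $2\sin(\pi/(T+1))/L$. The stated rule is therefore valid for up to seven agents, and for up to five stages, and neither number can be raised. Below the threshold, the constraint violation is $O(1/k)$ after $k$ iterations. Above it, the probability of violation can tend to one along a subsequence. Two agents whose terminal weights differ by an arbitrarily small relative amount can defeat every step size. For identical agents, the worst cost ratio between the shared-multiplier equilibrium and a central planner is exactly $N^2/(2N-1)$.

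## I. Introduction

Robots that carry a common load, or share a workspace, must keep a noisy state safe while each economizes on its own effort. One way to coordinate them is to price each safety constraint, let the robots play the resulting unconstrained game, and raise the prices of the violated constraints. This work asks when that procedure can be trusted.

For linear quadratic Gaussian (LQG) games, the unconstrained feedback Nash equilibrium is obtained by backward induction [3]. Ren et al. [1] combined this recursion with dual ascent on a shared multiplier. Their Theorem 1 states an $O(1/k)$ rate for all step sizes in $(0,1/L)$, from which they infer convergence to a feedback generalized Nash equilibrium (GNE) and asymptotic safety. The argument treats the vector of constraint values as the gradient of a concave function.

In a game, this vector need not be a gradient. A common state cost gives a potential game in open loop, but generally not under feedback [4]. The multipliers instead solve a linear complementarity problem, as in [5]. The closest work to ours is the sequel [2, Remark 1]. It observes that the matrix of this problem is in general neither symmetric nor definite, and it leaves existence and uniqueness open. We know of no earlier bound on the asymmetry that feedback creates.

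Spectra and numerical ranges have been used to analyze iterations with nonsymmetric operators [6], [7], but there the region containing them is an input to the analysis. We derive the region from the game. We focus on identical agents, for whom feedback is the only source of asymmetry. Our contributions are as follows.

- For identical agents, we confine the numerical range of the multiplier response to a sector. One bound on its angle depends only on the number of agents, another only on the horizon, and each is sharp. A shared-multiplier equilibrium policy exists and is unique whenever the constraints are feasible.
- We find the corresponding critical step sizes. Below them we bound the constraint violation after finitely many iterations, which answers a question of [1, Remark 2] for this class. Above them we construct games on which the algorithm fails. These refute [1, Theorem 1] with eight identical agents.
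- We show that no step-size guarantee survives an arbitrarily small mismatch between two agents. We also find the exact worst-case loss of identical agents against a central planner.

*Notations:* We write $\|v\|_P^2=v^*Pv$, $[v]_+$ for the componentwise positive part, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. The *angle* $\angle G$ of a real square matrix is the least $\theta$ such that every nonzero value $v^*Gv$, with $v$ complex, has argument in $[-\theta,\theta]$. We set
$$\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G_\varphi=\cos\varphi\,I+\sin\varphi\,\Omega .$$

## II. Problem Formulation

We study the reformulated game of [1]. From a known $x_0$, the state follows
$$x_{t+1}=A_tx_t+\sum_{i=1}^NB^i_tu^i_t+w_t,\qquad t=0,\dots,T-1,\tag{1}$$
with independent $w_t\sim\mathcal N(0,W_t)$ and $W_t\succ0$. Agent $i$ chooses a state-feedback policy $\gamma^i$ to minimize
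$$\mathcal J^i=\mathbb E\sum_{t=0}^{T-1}\Big(\|x_{t+1}\|^2_{Q^i_{t+1}}+\|u^i_t\|^2_{R^i_t}\Big),\qquad Q^i_t\succeq0,\quad R^i_t\succ0,\tag{2}$$
subject to $M$ shared constraints
$$g:=\sum_{t=1}^Tl_t^\top\mathbb E x_t+c\le0.\tag{3}$$
Each row of (3) represents a safe half-space tightened by a fixed noise margin. The margin is absorbed in $c$, and any $c$ can be obtained by placing the half-spaces suitably.

**Definition 1.** A joint policy is a *feedback GNE* if it satisfies (3) and no agent can lower its cost by a unilateral change that preserves (3).

The *strong Slater condition* requires that each agent can achieve $g<0$ against any policies of the others. It is the condition offered in [1, Remark 1] as sufficient for the standing assumption of that paper. All our counterexamples satisfy it.

### A. Dual ascent and the response matrix

For $\lambda\in\mathbb R^M_{\ge0}$, let $\gamma_\lambda$ be the feedback Nash equilibrium, computed by backward induction, of the unconstrained game with costs $\mathcal J^i+\lambda^\top g$. It is unique in every game considered here. Its gains, and hence the state covariances, do not depend on $\lambda$. Its constraint values are affine:
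$$g(\lambda)=g(0)-G\lambda .$$
We call $G$ the *response matrix* and assume $L:=\|G\|_2>0$ when discussing step sizes. The dual function of [1] is $\mathcal D^i(\lambda)=\mathcal J^i(\gamma_\lambda)+\lambda^\top g(\lambda)$. If
$$\lambda^\star\ge0,\qquad g(\lambda^\star)\le0,\qquad \lambda^{\star\top}g(\lambda^\star)=0,\tag{4}$$
then $\gamma_{\lambda^\star}$ is a feedback GNE, which we call a *shared-multiplier equilibrium*.

Starting from $\lambda_1\ge0$, Algorithm 1 of [1] computes
$$\lambda_{j+1}=[\lambda_j+\eta\,g(\lambda_j)]_+,\qquad \bar\lambda_k=\frac1k\sum_{j=1}^k\lambda_j,\tag{5}$$
and returns $\gamma_{\bar\lambda_k}$.

**Assumption 1 (identical agents).** For all $i$ and $t$, $B^i_t=B_t$, $Q^i_t=Q_t$ and $R^i_t=R_t$.

The agents still have different objectives, because each pays only for its own input.

## III. The Critical Step Size for Identical Agents

We first describe the possible response matrices. We then prove convergence below a threshold and failure above it. Two angles govern the results:
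$$\theta_N=\arcsin\Big(1-\frac1N\Big),\qquad \varphi_T=\frac\pi2-\frac{\pi}{T+1}.$$
They satisfy $2\cos\theta_N=2\sqrt{2N-1}/N$ and $2\cos\varphi_T=2\sin(\pi/(T+1))$.

### A. Characterizing the response matrix

Under Assumption 1, put $Q_0=0$, $P_T=Q_T$, and recursively
$$Z_t=B_t^\top P_{t+1}B_t,\qquad K_t=(R_t+NZ_t)^{-1}B_t^\top P_{t+1}A_t,$$
$$F_t=A_t-NB_tK_t,\qquad P_t=Q_t+K_t^\top R_tK_t+F_t^\top P_{t+1}F_t .$$
An additional input $\beta=(\beta_0,\dots,\beta_{T-1})$ shifts the closed-loop state by $\xi$, where $\xi_0=0$ and $\xi_{t+1}=F_t\xi_t+B_t\beta_t$. Define matrices $\mathcal K$ and $C$ by
$$(\mathcal K\beta)_t=K_t\xi_t,\qquad C\beta=\sum_{t=1}^Tl_t^\top\xi_t .$$
Let $R$ and $Z$ be block diagonal with blocks $R_t$ and $Z_t$, and set
$$H=R+NZ+(N-1)R\mathcal K .$$
Since $\mathcal K$ is strictly block lower triangular, $H$ is invertible.

**Lemma 1.** Under Assumption 1, every agent plays $-K_tx_t-\alpha_t(\lambda)$ in $\gamma_\lambda$, where
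$$H^\top\alpha(\lambda)=\tfrac12C^\top\lambda,\qquad g(\lambda)=g(0)-NC\alpha(\lambda).\tag{6}$$
Hence, with $X=\frac12H^{-\top}C^\top$,
$$\alpha(\lambda)=X\lambda,\qquad G=2N\,X^\top HX.\tag{7}$$
Moreover, every complex $\beta$ satisfies
$$\sum_{t=1}^T\|\xi_t\|^2_{Q_t}+\|\mathcal K\beta-\beta\|_R^2=\|\beta\|^2_{R+Z}.\tag{8}$$

The proof is in Appendix A. Identity (8) is a finite-horizon form of Kalman's return-difference identity [8], applied to one agent's best response.

**Theorem 1.** Let Assumption 1 hold.

(a) We have $\angle G\le\min\{\theta_N,\varphi_T\}$, and $v^\top Gv\ge2N\|Xv\|^2_{R+Z}$ for real $v$.

(b) If some joint policy satisfies (3), then (4) has a solution, and all solutions give the same policy.

*Proof.* (a) By (7), it suffices to study $H$. Write $H=N(R+Z)+(N-1)R(\mathcal K-I)$. The Cauchy–Schwarz inequality and (8) give
$$\big|\beta^*H\beta-N\|\beta\|^2_{R+Z}\big|\le(N-1)\|\beta\|^2_{R+Z}.$$
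The disc with center $N$ and radius $N-1$ subtends the half-angle $\theta_N$ at the origin. Thus $\angle H\le\theta_N$ and $\operatorname{Re}\beta^*H\beta\ge\|\beta\|^2_{R+Z}$.

For the second bound, write $H=(R+Z)+(N-1)(Z+R\mathcal K)$. Expanding (8) shows that $S=Z+R\mathcal K+\mathcal K^\top R$ is positive semidefinite. Its block lower triangular part is $Z+R\mathcal K$.

For $0\le t<T$, put $\sigma_t=S^{1/2}(\beta_0,\dots,\beta_t,0,\dots,0)$. Put $\sigma_{-1}=\sigma_T=0$ and read indices modulo $T+1$. Then
$$\beta^*(Z+R\mathcal K)\beta=\sum_{t=0}^{T}(\sigma_t-\sigma_{t-1})^*\sigma_t.\tag{9}$$
We apply the discrete Fourier transform, as in the isoperimetric inequality for polygons [9]. It expresses (9) as a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/(T+1)}$, $j=1,\dots,T$. Their arguments are $\pi j/(T+1)-\pi/2\in[-\varphi_T,\varphi_T]$. Hence $\angle H\le\varphi_T$.

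(b) Any attainable mean trajectory is attained with the gains $K_t$ and a common offset $\alpha$, because it depends only on the mean total input. So the polyhedron $\{\alpha:g(0)-NC\alpha\le0\}$ is nonempty.

By the proof of (a), the map $\alpha\mapsto2NH^\top\alpha$ is strongly monotone. Its variational inequality on a nonempty polyhedron therefore has exactly one solution, characterized by the Karush–Kuhn–Tucker conditions [10]. Those conditions are (4) and (6). ∎

Both angle bounds are sharp. For fixed $N$, the angle is essentially the only restriction on $G$.

**Lemma 2.**

(a) Fix $N\ge2$ and $0<\varphi_0<\theta_N$, or fix $T\ge2$ and $0<\varphi_0<\varphi_T$. For a suitable value of the other parameter, some game satisfying Assumption 1 has response matrix $G_\varphi$ with $\varphi_0<\varphi<\pi/2$. It has state $(p,y)\in\mathbb R\times\mathbb R^2$, one input per agent, $x_0=0$, and constraints $\mathbb Ey_T+c\le0$ with $c$ arbitrary.

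(b) Fix $N\ge2$. Every real matrix with positive definite symmetric part and angle less than $\theta_N$ is the response matrix of a game with $N$ identical agents.

The construction is in Appendix B. We also need an upper bound on the dual function, proved in Appendix C.

**Lemma 3.** Let Assumption 1 hold. Let $\pi$ be any causal joint policy with finite costs, and let $g^\pi$ be its constraint vector. For every $\lambda\ge0$,
$$\mathcal D^i(\lambda)\le\frac{N}{2N-1}\sum_{n=1}^N\mathcal J^n(\pi)+\lambda^\top g^\pi .$$

### B. Convergence below the threshold

**Theorem 2.** Let Assumption 1 hold and let (3) be feasible. Put $\theta=\min\{\theta_N,\varphi_T\}$ and suppose that
$$0<\eta L<2\cos\theta .$$
Let $\lambda^\star$ solve (4), and set $D=\|\lambda_1-\lambda^\star\|$ and $\delta=1-\eta L/(2\cos\theta)$. Then, for all $k\ge1$,
$$\|\alpha(\bar\lambda_k)-\alpha(\lambda^\star)\|^2_{R+Z}\le\frac{D^2}{2N\delta\eta k},\qquad \|[g(\bar\lambda_k)]_+\|\le\frac{(1+\sqrt{2/\delta})\,D}{\eta k}.$$

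*Proof.* Put $\eta'=\eta/(1-\delta)=2\cos\theta/L$. Let $\zeta=v^*Gv$ for a complex unit vector $v$. Theorem 1 gives
$$|\zeta|^2\le L|\zeta|\le2\operatorname{Re}\zeta/\eta',$$
so $|1-\eta'\zeta|\le1$. Since $1-\eta\zeta=\delta+(1-\delta)(1-\eta'\zeta)$, every $w$ with $|w|=1$ satisfies
$$\operatorname{Re}[1-w(1-\eta\zeta)]\ge\delta\operatorname{Re}(1-w)=\tfrac\delta2|1-w|^2.\tag{10}$$
Using $1-r\ge(1-r^2)/2$ with $r=|1-\eta\zeta|$, we also get
$$\operatorname{Re}[1-w(1-\eta\zeta)]\ge\eta\operatorname{Re}\zeta-\tfrac12\eta^2|\zeta|^2\ge\delta\eta\operatorname{Re}\zeta.\tag{11}$$

Let $e_j=\lambda_j-\lambda^\star$. The point $\lambda^\star$ is fixed by (5), and projection is firmly nonexpansive. Therefore $\|e_{j+1}\|^2\le e_{j+1}^\top(I-\eta G)e_j$.

Put $\hat e(w)=\sum_{j=1}^ne_jw^j$. By Parseval's identity, the mean of $\operatorname{Re}\,\hat e^*[I-w(I-\eta G)]\hat e$ over the unit circle equals
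$$\sum_{j=1}^n\|e_j\|^2-\sum_{j=1}^{n-1}e_{j+1}^\top(I-\eta G)e_j\le D^2 .$$
We bound this mean from below by (10), noting that the coefficient of $w^{n+1}$ in $(1-w)\hat e$ is $-e_n$, and separately by (11). This yields
$$\tfrac\delta2\|e_n\|^2\le D^2,\qquad \delta\eta\sum_{j=1}^ne_j^\top Ge_j\le D^2.\tag{12}$$

The first claim follows from (12), convexity of $v\mapsto v^\top Gv$, and Theorem 1(a). For the second, we sum $\lambda_{j+1}\ge\lambda_j+\eta g(\lambda_j)$ as in [11]. This gives $g(\bar\lambda_k)\le(e_{k+1}-e_1)/(\eta k)$, and (12) finishes the proof. ∎

The Parseval step is a circle-criterion argument in the spirit of [12]. The usual argument through cocoercivity [10] would require $\eta L<2\cos^2\theta$. With $\theta=\theta_N$, that covers the range $(0,1/L)$ only for $N\le3$.

**Remark 1.** The order $D/(\eta k)$ of the violation cannot be improved. For $N\ge2$ and $k\ge1/(2\eta L)$, Lemma 2(b) realizes $G=\operatorname{diag}(L,1/(2\eta k))$. Take $\lambda_1=0$, $\lambda^\star=(0,D)$ and $g(\lambda)=G(\lambda^\star-\lambda)$. The second multiplier is at most $D/2$ during the first $k$ iterations, so the violation is at least $D/(4\eta k)$.

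**Remark 2.** Suppose the state splits into subsystems with separate dynamics. Each is operated by its own team of at most $N$ identical agents, whose costs involve only that subsystem. The constraints may couple the teams arbitrarily. The priced game then separates, so $G$ is the sum of the teams' response matrices and obeys the same angle bound. Hence (12) and the violation bound hold whenever (4) is solvable. Robots with separate dynamics and costs, as in the experiments of [1], are teams of size one, and any $\eta<2/L$ works for them.

### C. Failure above the threshold

**Theorem 3.** Fix $N\ge2$ and $h>2\cos\theta_N$, or fix $T\ge2$ and $h>2\cos\varphi_T$. For a suitable value of the other parameter, there are two games on which (5) with $\eta=h/L$ behaves as follows. Both satisfy Assumption 1 and the strong Slater condition, have three states and one input per agent, and have a unique solution of (4).

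(a) The first game has two constraints. For every $\lambda_1\ne\lambda^\star$, the iterates are bounded, and no limit point of the returned policies is a feedback GNE.

(b) The second game has three constraints and $\lambda^\star=0$. From $\lambda_1=(1,0,0)$, the iterates grow exponentially and
$$\limsup_{k\to\infty}\|[g(\bar\lambda_k)]_+\|=\infty,\qquad \mathcal D^i(\lambda^\star)-\mathcal D^i(\bar\lambda_k)\to\infty .$$
Along a subsequence, the returned policy leaves the safe set with probability tending to one.

*Proof.* Take the system of Lemma 2(a) with $2\cos\varphi<h$. Both games will have $L=1$, so $\eta=h$. The matrix $I-hG_\varphi$ multiplies all lengths by
$$\mu=\sqrt{1-2h\cos\varphi+h^2}>1 .$$
Since $G_\varphi$ is invertible, $C$ is onto, and $\mathbb Ey_T$ can be steered anywhere. Any agent can cancel the others' inputs and do this steering alone. This gives the strong Slater condition in both games.

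Write the iteration as
$$\lambda_{j+1}=\lambda_j+hg(\lambda_j)+s_j,\qquad s_j\ge0.\tag{13}$$
If $s_j\ne0$, some coordinate of $\lambda_{j+1}$ is zero.

(a) Choose $c$ so that $g(\lambda)=G_\varphi(\mathbf 1-\lambda)$. As $G_\varphi$ has positive definite symmetric part, $\lambda^\star=\mathbf 1$ is the only solution of (4). Write $\lambda_j=(\lambda_j',\lambda_j'')$ and $q=\max\{0,1-h\cos\varphi\}<1$. Then
$$\lambda'_{j+1}\le q\lambda'_j+2h,\qquad \lambda''_{j+1}\le q\lambda''_j+h\lambda'_j+2h,$$
so the iterates are bounded.

Let $e_j=\lambda_j-\mathbf 1$. If $s_j=0$, then $\|e_{j+1}\|=\mu\|e_j\|$. Otherwise $\|e_{j+1}\|\ge1$. Thus $\|e_j\|\ge d:=\min\{1,\|e_1\|\}>0$ for all $j$. Summing $\mathbf 1^\top s_j\ge\|s_j\|\ge\mu\|e_j\|-\|e_{j+1}\|$ gives
$$\sum_{j=1}^k\mathbf 1^\top s_j\ge(\mu-1)dk-O(1).$$
By (13), $hk\,g(\bar\lambda_k)=\lambda_{k+1}-\lambda_1-\sum_{j\le k}s_j$. Every limit point $\lambda$ of $(\bar\lambda_k)$ therefore has $g(\lambda)\le0$ and $\mathbf 1^\top g(\lambda)<0$. It follows that
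$$\lambda^\top g(\lambda)=\mathbf 1^\top g(\lambda)-\cos\varphi\,\|\lambda-\mathbf 1\|^2<0 .$$

Choose $\beta$ with $C\beta=-g(\lambda)$, and let one agent add $\tau\beta$ to its policy in $\gamma_\lambda$, where $0<\tau<1$. The constraint vector becomes $(1-\tau)g(\lambda)\le0$. The agent's priced cost is quadratic in $\tau$ and minimal at zero. Its actual cost therefore changes by $\tau\lambda^\top g(\lambda)+O(\tau^2)$, which is negative for small $\tau$. So $\gamma_\lambda$ is not a feedback GNE.

(b) Let $U\in\mathbb R^{2\times3}$ have orthonormal rows spanning $\mathbf 1^\perp$, and put $b=(\mu-1)/(24h)$. Confine $\mathbb Ey_T$ to the triangle $U^\top\mathbb Ey_T\le b\mathbf 1$. Then
$$g(\lambda)=-U^\top G_\varphi U\lambda-b\mathbf 1 .$$
Since $\lambda^\top g(\lambda)\le-b\mathbf 1^\top\lambda$, the only solution of (4) is zero.

Put $n_j=\|U\lambda_j\|$ and $m_j=\mathbf 1^\top\lambda_j$. By (13),
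$$n_{j+1}\ge\mu n_j-\mathbf 1^\top s_j,\qquad m_{j+1}=m_j-3hb+\mathbf 1^\top s_j.\tag{14}$$
We claim that $n_j\ge m_j/3$ for all $j$. This holds at $j=1$, and it is preserved if $s_j=0$. If $s_j\ne0$, a coordinate of $\lambda_{j+1}$ vanishes, so
$$n_{j+1}=\big\|\lambda_{j+1}-\tfrac13m_{j+1}\mathbf 1\big\|\ge\tfrac13m_{j+1}.$$
This proves the claim. Hence $\Phi_j=n_j+m_j$ is at most $4n_j$, and adding the relations in (14) gives
$$\Phi_{j+1}\ge\Phi_j+\frac{\mu-1}4\,\Phi_j-\frac{\mu-1}8 .$$
Since $\Phi_1\ge1$, induction yields $\Phi_j\ge(1+(\mu-1)/8)^{j-1}$. As $n_j\le m_j$, the sums $m_j$ grow exponentially.

Suppose $g(\bar\lambda_k)$ were bounded. Then $\sum_{j=r}^kg(\lambda_j)=O(k)$, uniformly in $r\le k$. Summing (13) in each coordinate from the last time that coordinate was zero, or from the start, would give $\lambda_{k+1}=O(k)$. This is a contradiction.

So $g(\bar\lambda_k)$ is unbounded. Its coordinates sum to $-3b$, so one of them tends to $+\infty$ along a subsequence. The covariance of $y_T$ is fixed, so the corresponding violation probability tends to one.

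Finally, Lemma 3 with the zero policy gives $\mathcal D^i(\bar\lambda_k)\le O(1)-b\,m_k/k\to-\infty$. ∎

**Corollary 1.** Consider feasible games satisfying Assumption 1, and the statement that $\gamma_{\bar\lambda_k}$ converges to a feedback GNE for every $\eta\in(0,1/L)$ and every $\lambda_1\ge0$. It holds for all such games with $N$ agents if and only if $N\le7$. It holds for all such games with horizon $T$ if and only if $T\le5$.

*Proof.* We have $2\cos\theta_N\ge1$ exactly when $N^2-8N+4\le0$, that is, when $N\le7$. We have $2\cos\varphi_T\ge1$ exactly when $T\le5$. Apply Theorems 2 and 3. ∎

Theorem 3(b) also contradicts the dual-value inequality displayed in [1, Theorem 1]. The gap in that argument is in [1, Lemma 2]. The derivative there is taken with the opponents' policies frozen, whereas those policies move with $\lambda$ in $\mathcal D^i(\lambda)$.

## IV. Case Studies

We examine two further questions analytically. The first is whether approximate symmetry suffices for convergence. The second is how much the equilibrium can lose against centralized control, a comparison made by simulation in [1].

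### A. Two nearly identical agents

For two identical agents, every $\eta<\sqrt3/L$ works. This guarantee has no counterpart under a small mismatch.

**Theorem 4.** For every $\varepsilon\in(0,1]$, there is a two-agent game with two states, one constraint and horizon $O(1+\log(1/\varepsilon))$ for which $G=-1$. The agents have the same input matrices and input weights, no running state cost, and $Q^1_T=(1+\varepsilon)Q^2_T$. The strong Slater condition holds, and $g(0)$ is arbitrary. For every $\eta>0$:

- If $g(0)=-1$, then $\lambda^\star=0$ solves (4), but $g(\bar\lambda_k)\to\infty$ from every $\lambda_1>1$.
- If $g(0)=1$, then (4) has no solution, and $g(\bar\lambda_k)\to\infty$ from every $\lambda_1\ge0$.

*Proof.* We first use very different weights over two stages. We then generate those weights from a small mismatch. Additive noise affects neither the policies nor the means, so we omit it from the equations.

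Let $v_t=u^1_t+u^2_t$, $R^i_t=1$, $p_0=y_0=0$, and
$$p_1=p_0+v_0,\quad y_1=y_0+\tfrac54v_0,\qquad p_2=p_1+v_1,\quad y_2=y_1+v_1 .$$
Agent $i$ has priced terminal cost $q^ip_2^2+\lambda y_2$. Take $(q^1,q^2)=(49,0)$ and put $r=49/50$. At the last stage, $u^2_1=-\lambda/2$ and $u^1_1=-\lambda/2-49p_2$. Hence
$$v_1=-rp_1-(1-r)\lambda,\qquad 49p_2=r(p_1-\lambda).$$
The optimality conditions at the first stage are
$$u^1_0=-\tfrac58\lambda-r(p_1-\lambda),\qquad u^2_0=-\tfrac58\lambda+\tfrac r2\lambda .$$
They give $p_1=v_0=\lambda/9$, and therefore
$$y_2=\big(\tfrac54-r\big)\frac\lambda9-(1-r)\lambda=\frac{\lambda}{100}.$$
Thus a price on $y_2$ increases $y_2$.

For any nonnegative continuation weights $P^1,P^2$ on $p^2$, the stage equations have determinant $1+P^1+P^2>0$. The equilibrium is therefore unique and continuous in the weights. So there is an absolute constant $\varrho_0$ such that the response stays negative for the weights $(49,49/\varrho)$ whenever $\varrho\ge\varrho_0$.

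Now remove the cost at time $2$ and append stages $t=2,\dots,T-1$ with $p_{t+1}=a_tp_t+v_t$ and $y_{t+1}=y_t$. Put the weights $(1+\varepsilon,1)$ on $p_T^2$ and constrain $\mathbb Ey_T$. The price does not affect play in the new stages, and the continuation weights satisfy
$$P^i_t=\frac{a_t^2\,P^i_{t+1}(1+P^i_{t+1})}{(1+P^1_{t+1}+P^2_{t+1})^2}.$$
Working backward, choose $a_t$ to keep agent 2's weight equal to $1$. Agent 1's weight then evolves by $\varrho\mapsto\varrho(1+\varrho)/2$, which multiplies $\varrho-1$ by at least $3/2$. It exceeds $\varrho_0$ after $O(1+\log(1/\varepsilon))$ stages.

Rescale $a_2$ so that agent 1's weight at time $2$ is $49$. Then $G<0$, and rescaling $y$ gives $G=-1$. Either agent can steer $\mathbb Ey_T$ alone, which gives the strong Slater condition.

Finally, $g(\lambda)=g(0)+\lambda$. Whenever $g(\lambda_1)>0$, we get $g(\lambda_j)=(1+\eta)^{j-1}g(\lambda_1)$. Both claims follow. ∎

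### B. Comparison with a central planner

**Theorem 5.** Under Assumption 1, the total cost of the shared-multiplier equilibrium is at most
$$\frac{N^2}{2N-1}=\frac1{\cos^2\theta_N}$$
times that of any causal joint policy satisfying (3). No smaller constant holds for all such games with $N$ agents.

*Proof.* By (4), $\mathcal D^i(\lambda^\star)=\mathcal J^i(\gamma_{\lambda^\star})$. Summing Lemma 3 over $i$ gives the bound.

For sharpness, take the scalar system $p$ of Appendix B without constraints. Each agent's equilibrium cost is $zp_0^2+O(1)$ as $p_0\to\infty$. Here
$$a^2-1=\frac{z(2N-1+N^2z)}{1+z}>0 .$$
A planner can steer $\mathbb Ep_T$ to zero with equal, minimum-energy open-loop inputs. This costs each agent
$$\frac{a^2-1}{N^2(1-a^{-2T})}\,p_0^2+O(1).$$
Let $p_0\to\infty$, then $T\to\infty$, then $z\to0$. The ratio tends to $N^2/(2N-1)$. ∎

Prices of anarchy for unconstrained scalar linear quadratic differential games were studied in [13]. Theorem 5 allows any dimension, time-varying data, noise and shared constraints.

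### C. Limitations

Our results concern the reformulated constraints (3) and constant step sizes. Each threshold is sharp when the other parameter is free, and we do not determine the exact threshold for a given pair $(N,T)$. The examples near the thresholds use long horizons or many agents, together with time-varying input matrices. By Remark 2, they do not conflict with the experiments in [1].

## V. Conclusion

For identical agents, feedback turns the response to constraint prices by an angle of at most $\arcsin(1-1/N)$. This angle determines both the critical step size of dual ascent and the worst loss against a central planner. The rule $\eta<1/L$ is valid for seven identical agents and can produce unsafe policies for eight. Any guarantee for unequal agents that is uniform over horizons and dynamics must assume more than closeness of their cost weights.

## Appendix

### A. Proof of Lemma 1

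Set $l_0=0$. We show by backward induction that all agents have the same priced cost-to-go
$$V_t(x)=x^\top P_tx+2\nu_t^\top x+\text{const}.$$
It includes the state cost and price at time $t$, and excludes $\lambda^\top c$. At the end, $\nu_T=\frac12l_T\lambda$.

Each agent's stage problem is strictly convex, with optimality condition
$$R_tu^i+B_t^\top\Big(P_{t+1}\Big(A_tx+B_t\sum_nu^n\Big)+\nu_{t+1}\Big)=0 .$$
These equations force all inputs to be equal. Their unique solution is $u^i=-K_tx-\alpha_t$, where $(R_t+NZ_t)\alpha_t=B_t^\top\nu_{t+1}$.

The definition of $K_t$ gives $R_tK_t=B_t^\top P_{t+1}F_t$. Substituting the inputs into the cost yields the stated $P_t$ and
$$\begin{aligned}\nu_t&=\tfrac12l_t\lambda+K_t^\top R_t\alpha_t+F_t^\top(\nu_{t+1}-NP_{t+1}B_t\alpha_t)\\&=\tfrac12l_t\lambda-(N-1)K_t^\top R_t\alpha_t+F_t^\top\nu_{t+1}.\end{aligned}$$
(The recursion printed in [1, Appendix B] sums the input term over all agents. For the costs (2), only the agent's own term belongs there, as in [2, (7b)].)

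Consequently,
$$\nu_{t+1}^\top\xi_{t+1}-\nu_t^\top\xi_t=\alpha_t^\top\big[(R_t+NZ_t)\beta_t+(N-1)R_tK_t\xi_t\big]-\tfrac12\lambda^\top l_t^\top\xi_t .$$
Summing over $t$ gives $\alpha^\top H\beta=\frac12\lambda^\top C\beta$ for every $\beta$. The offsets enter the dynamics as the additional input $-N\alpha$. This proves (6), and (7) follows.

Finally, $R_tK_t=B_t^\top P_{t+1}F_t$ and the recursion for $P_t$ give
$$\|\xi_{t+1}\|^2_{P_{t+1}}=\|\xi_t\|^2_{P_t}-\|\xi_t\|^2_{Q_t}-\|K_t\xi_t-\beta_t\|^2_{R_t}+\|\beta_t\|^2_{R_t+Z_t}.$$
Summing over $t$ proves (8). ∎

### B. Proof of Lemma 2

*The system.* For $f\in(0,1)$, put $z=f^{-2}-1$ and $a=f(1+Nz)$. With $v_t=\sum_iu^i_t$ and $y\in\mathbb R^m$, let the dynamics, apart from noise, be
$$p_{t+1}=ap_t+v_t,\qquad y_{t+1}=y_t+d_tv_t .$$
Agent $i$ pays $\mathbb E[zp_T^2+\sum_t(u^i_t)^2]$. Since $f^2(1+z)=1$, induction gives $P_t=\operatorname{diag}(z,0)$, $Z_t=z$ and $K_t=(zf,0)$. The closed-loop coefficient of $p$ is $f$. Thus
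$$(\mathcal K\beta)_t=z\sum_{s<t}f^{t-s}\beta_s,\qquad H=(1+Nz)I+(N-1)\mathcal K .$$

For the constraints $\mathbb Ey_T+c\le0$, we have $C=[d_0\ \cdots\ d_{T-1}](I-N\mathcal K)$. The last factor is invertible, and $H$ does not depend on the $d_t$. For any $X\in\mathbb R^{T\times m}$, we can therefore choose the $d_t$ so that $C=2X^\top H$. Then $G=2NX^\top HX$.

*Fixed $N$.* Take $\beta_t=e^{\mathrm i\omega t}$. Summing the geometric series gives
$$(\mathcal K\beta-\beta)_t=\frac{\psi}{f}\,e^{\mathrm i\omega t}-\frac{zf^{t+1}}{e^{\mathrm i\omega}-f},\qquad \psi=\frac{1-fe^{\mathrm i\omega}}{e^{\mathrm i\omega}-f}.$$
Since $|e^{\mathrm i\omega}-f|\ge1-f$, it follows that
$$\frac{f^2}{NT}\,\beta^*H\beta=1+\Big(1-\frac1N\Big)f\psi+r,\qquad |r|\le\frac{2}{T(1-f)} .$$
As $\omega$ varies, $\psi$ covers the unit circle. Choose $\psi=\mathrm ie^{\mathrm i\varphi_0}$. Then $\operatorname{Im}(e^{-\mathrm i\varphi_0}\beta^*H\beta)>0$ whenever
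$$\Big(1-\frac1N\Big)f-\frac2{T(1-f)}>\sin\varphi_0 .$$
Since $\operatorname{Re}\beta^*H\beta>0$, this implies $\angle H>\varphi_0$. The condition holds for $f$ near $1$ and $T$ large. For example, it holds with $N=8$, $\varphi_0=\pi/3$, $f=0.995$ and $T=10^5$.

*Fixed $T$.* Let $N\to\infty$ and then $f\to1$. The matrix $H/(Nz)$ tends to the lower triangular all-ones matrix $\Lambda$. Put $\chi=e^{2\pi\mathrm i/(T+1)}$, $\sigma_t=\chi^{t+1}-1$ and $\beta_t=\sigma_t-\sigma_{t-1}$. Since $\sigma_{-1}=\sigma_T=0$,
$$\beta^*\Lambda\beta=\sum_{t=0}^T\overline{(\sigma_t-\sigma_{t-1})}\,\sigma_t=(T+1)(1-\chi).$$
This number has argument $-\varphi_T$. Hence $\angle H>\varphi_0$ for suitable $f$ and $N$.

*Part (a).* In either case, take $\beta$ with $|\arg\beta^*H\beta|>\varphi_0$ and set $X_0=[\operatorname{Re}\beta\ \ \operatorname{Im}\beta]$. Its columns are independent, since otherwise $\beta^*H\beta$ would be real. So the symmetric part $S_0$ of $X_0^\top HX_0$ is positive definite.

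With $X=X_0S_0^{-1/2}$, we obtain $X^\top HX=I+\tau\Omega$ for some real $\tau$. This matrix has angle $\arctan|\tau|$, so $|\tau|>\tan\varphi_0$. Negating one column of $X$ changes the sign of $\tau$. Choosing $\tau>0$ and rescaling $X$ gives $G=G_\varphi$ with $\varphi=\arctan\tau$.

*Part (b).* By the real normal form of skew-symmetric matrices, the given matrix is congruent to a direct sum of blocks $[1]$ and $I+\tau_j\Omega$, with $|\tau_j|<\tan\theta_N$. Choose $H$ as above with $\tau\ge\max_j|\tau_j|$. Each $2\times2$ block is a convex combination of $I+\tau\Omega$ and $I-\tau\Omega$, and $[1]$ is a principal submatrix of either.

The given matrix is therefore a finite sum $\sum_j2NX_j^\top HX_j$. Use one copy of $p$ and one input channel per agent for each term, all feeding the same $y\in\mathbb R^M$. The responses of the copies add, which proves the claim. ∎

### C. Proof of Lemma 3

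Follow the trajectory of $\pi$. At time $t$, let $\bar u$ be the average of its $N$ inputs, let $u^\circ=-K_tx_t-\alpha_t(\lambda)$, and put $\Delta=\bar u-u^\circ$. Consider one agent's stage objective when the others play $u^\circ$:
$$u\mapsto\|u\|^2_{R_t}+\mathbb E_tV_{t+1}\big(A_tx_t+B_t((N-1)u^\circ+u)+w_t\big).$$
It equals its minimum plus $\|u-u^\circ\|^2_{R_t+Z_t}$, and the minimum is $V_t(x_t)-\|x_t\|^2_{Q_t}-\lambda^\top l_t^\top x_t$.

The choice $u=\bar u+(N-1)\Delta=u^\circ+N\Delta$ reproduces the total input of $\pi$. Therefore
$$\begin{aligned}V_t(x_t)-\mathbb E_tV_{t+1}(x_{t+1})-\|x_t\|^2_{Q_t}-\lambda^\top l_t^\top x_t&=\|\bar u+(N-1)\Delta\|^2_{R_t}-N^2\|\Delta\|^2_{R_t+Z_t}\\&\le\|\bar u\|^2_{R_t}+2(N-1)\bar u^\top R_t\Delta-(2N-1)\|\Delta\|^2_{R_t}\\&\le\frac{N^2}{2N-1}\|\bar u\|^2_{R_t}.\end{aligned}$$
Take expectations and sum over $t$. The lemma follows from $\mathcal D^i(\lambda)=V_0(x_0)+\lambda^\top c$, the bound $\|\bar u\|^2_{R_t}\le\frac1N\sum_n\|u^n_t\|^2_{R_t}$, and $N^2/(2N-1)\ge1$. ∎
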